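# A short proof of the exact rate of estimation of density level sets at a fixed probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{f\ge t^{(p)}\}$ be the level set of probability $p$ of a density $f$ on $\mathbb R^d$, $d\ge2$. It is commonly estimated by $\{\hat f_n\ge t_n^{(p)}\}$, where $\hat f_n$ is a kernel estimate and $t_n^{(p)}$ is an empirical quantile of $\hat f_n(X_1),\dots,\hat f_n(X_n)$. A theorem of Cadre, Pelletier and Pudlo gives the exact rate at which the volume of the symmetric difference of these two sets vanishes. We prove it by a short calculation of two moments, based on the one-dimensional central limit theorem and an elementary correlation inequality. No uniform control of $\hat f_n-f$ is needed. The proof removes the logarithmic factors from the bandwidth conditions and covers every regular level. We also correct a factor in the limit and determine the limit at almost all $p$ whose level is critical.

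*Index Terms* — Density level sets; Kernel estimate; Empirical quantile; Negative dependence.

*AMS Classification* — 62G07, 62G20, 62H30.

## 1 Introduction

In the approach to cluster analysis of Hartigan (1975), groups are read off from the level sets $\mathscr L(t)=\{f\ge t\}$ of a density $f$. A probability is easier to interpret than a level, so one usually fixes $p\in(0,1)$ and works with the level $t^{(p)}$ whose level set has probability $p$. Given a kernel estimate $\hat f_n$ with bandwidth $h_n$, Hyndman (1996) suggested estimating this level by the empirical $(1-p)$-quantile $t_n^{(p)}$ of the values of $\hat f_n$ at the observations.

The main theorem of Cadre, Pelletier and Pudlo (2009, Theorem 2.3; see also Cadre et al., 2013) states that, for almost all $p$,
$$
\sqrt{nh_n^d}\;\lambda\big(\{\hat f_n\ge t_n^{(p)}\}\,\Delta\,\{f\ge t^{(p)}\}\big)
$$
converges in probability to an explicit limit. Here $\lambda$ is Lebesgue measure and $\Delta$ is the symmetric difference. Our purpose is to give a simpler proof of this theorem. All numbering and comments below refer to the preprint, Cadre et al. (2009).

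**Earlier work.** The original proof builds on the fixed-level theorem of Cadre (2006). There, the symmetric difference is split into two one-sided parts. Their means are computed with the Berry–Esseen inequality and the coarea formula. Their variances are bounded by separating close from distant pairs of points, and the distant pairs are treated by Gaussian smoothing and bivariate Fourier inversion. To handle the estimated level, Cadre et al. (2009) adapt these arguments to shifted thresholds. They also use a concentration inequality for $t_n^{(p)}$, obtained from Vapnik–Chervonenkis theory and the Lévy metric, together with the uniform rates of Giné and Guillou (2002) and Einmahl and Mason (2005).

Among related results, Mason and Polonik (2009) prove asymptotic normality at a fixed level by Poissonization. Samworth and Wand (2010), Doss and Weng (2018) and Qiao (2018) expand the expected error, at a level that is either fixed or defined through an integral of $\hat f_n$.

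**The present proof.** We keep from Cadre (2006) the one-sided splitting, the coarea formula and the distinction between close and distant pairs. Three observations replace the rest.

1. An observation cannot contribute to $\hat f_n$ at two distant points, so exceedances at such points are nonpositively correlated. Distant pairs can therefore be dropped from the variance. This is an instance of the quadrant dependence of Lehmann (1966).
2. Resampling two observations moves $\hat f_n$ by $O(1/(nh_n^d))$, so the same two moments also control the *empirical* measure of the one-sided parts. Second-moment arguments of this kind go back to Rogers and Wagner (1978) and Devroye and Wagner (1979). Lei et al. (2011) similarly absorb the effect of one observation in a shift of the threshold.
3. It is enough to study the deterministic thresholds $t^{(p)}+s/\sqrt{nh_n^d}$ with $s$ fixed. By monotonicity, the difference of the two one-sided errors locates $t_n^{(p)}$, and their sum gives the theorem.

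Section 2 states the result. Section 3 proves it at regular levels, which are the levels considered in the original proof. Section 4 deals with critical levels. Two facts from calculus are proved in Appendix A.

## 2 Level set and threshold estimation

### 2.1 Notations

Let $X_1,X_2,\dots$ be independent with law $\mu$ and density $f$, and let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. Put
$$
\hat f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad \mathscr L_n(t)=\{\hat f_n\ge t\}.
$$
With $H(t)=\mu(\{f\le t\})$ and $H_n(t)=\mu_n(\{\hat f_n\le t\})$, the two thresholds are
$$
t^{(p)}=\inf\{t:H(t)\ge1-p\},\qquad t_n^{(p)}=\inf\{t:H_n(t)\ge1-p\}.
$$
A level $t\in(0,\sup f)$ is *critical* if $\nabla f$ vanishes somewhere on $\{f=t\}$, and *regular* otherwise. The set of critical levels is denoted by $\mathscr T_0$.

**Assumption 1 [on $f$]**

(i) $f$ is $C^2$, has bounded second derivatives, and tends to $0$ at infinity.

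(ii) $\mathscr T_0$ is Lebesgue-null.

(iii) $\lambda(\{f=t\})=0$ for every $t>0$.

**Assumption 2 [on $h_n$]** $\quad nh_n^d\to\infty$ and $nh_n^{d+4}\to0$.

**Assumption 3 [on $K$]** $\quad K$ is a bounded, even probability density with compact support.

Assumption 1 is that of Cadre et al. (2009). The other two are weaker than theirs: they require $nh_n^d/(\log n)^{16}\to\infty$, $nh_n^{d+4}(\log n)^2\to0$, and a radially decreasing kernel.

By Assumption 1-(iii), $H$ is continuous. It is strictly increasing on $(0,\sup f)$, since $\{u<f<w\}$ is open and nonempty for $u<w$ in this interval. Hence $0<t^{(p)}<\sup f$ and $\mu(\mathscr L(t^{(p)}))=p$ for all $p\in(0,1)$.

Finally, let $\mathscr H$ be the $(d-1)$-dimensional Hausdorff measure. For a regular level $t$, set
$$
m(t)=\int_{\{f=t\}}\frac{d\mathscr H}{\|\nabla f\|}.
$$
At a critical level the denominator vanishes somewhere, and we set $m(t)=+\infty$; see Remark 2.3.

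### 2.2 Asymptotic behavior of $t_n^{(p)}$ and $\mathscr L_n(t_n^{(p)})$

**Theorem 2.1.** *Let $d\ge2$ and let Assumptions 1, 2 and 3 hold. For almost all $p\in(0,1)$,*
$$
\sqrt{nh_n^d}\;\lambda\Big(\mathscr L_n(t_n^{(p)})\,\Delta\,\mathscr L(t^{(p)})\Big)\xrightarrow{\ \mathbb P\ }\sqrt{\frac{2t^{(p)}}\pi}\;\|K\|_2\;m(t^{(p)}).\tag{2.1}
$$
*More precisely:*

*(i) for every $p$ with $t^{(p)}\notin\mathscr T_0$, (2.1) holds and $\sqrt{nh_n^d}\,(t_n^{(p)}-t^{(p)})\to0$ in probability;*

*(ii) for almost every $p$ with $t^{(p)}\in\mathscr T_0$, (2.1) holds with an infinite limit.*

**Remark 2.2.** The limit is printed in Cadre et al. (2009) with $t^{(p)}$ in place of $\sqrt{t^{(p)}}$. The square root agrees with Theorem 2.1 of Cadre (2006), and scaling confirms it. If the data and the bandwidth are multiplied by $c$, both sides of (2.1) are multiplied by $c^{3d/2}$, whereas $t^{(p)}m(t^{(p)})$ is multiplied by $c^d$.

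**Remark 2.3.** The original proof discards $\{p:t^{(p)}\in\mathscr T_0\}$ as a null set. When this set is null, for instance when $\mathscr T_0$ is countable, part (i) is the whole theorem.

Assumption 1 does not ensure this, however. Take a smooth $\psi\ge0$ that equals $e^{-u}$ for $u\ge3$ and vanishes exactly on a Cantor set $F\subset[1,2]$ of positive measure. The density proportional to $\int_{\|x\|^2}^\infty\psi(u)\,du$ satisfies Assumption 1, and the set in question has measure $\mu(\{\|x\|^2\in F\})>0$.

Part (ii) shows that the value $+\infty$ given to $m$ on $\mathscr T_0$ is forced. If the singular surface integral is instead read literally, then for almost all such $p$ the formula is true exactly when that integral diverges. We do not claim that it always diverges.

## 3 Proof of Theorem 2.1-(i): regular levels

### 3.1 Auxiliary results

Fix $p$ and write $t=t^{(p)}$, $h=h_n$ and $a=\sqrt{nh^d}$. Assumption 2 and $d\ge2$ give
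$$
a\to\infty,\qquad ah^2\to0,\qquad ah^d\to0,\qquad a^2/n\to0.\tag{3.1}
$$
Let $\kappa=\sup K$, and choose $R$ so that $K(z)=0$ for $\|z\|>R$. Let $Z$ be a centered normal variable with variance $t\|K\|_2^2$. The letter $C$ denotes constants that do not depend on $n$.

For $s\in\mathbb R$, the two one-sided errors at the threshold $t+s/a$ are
$$
A_n^+(s)=\{f<t,\ \hat f_n\ge t+s/a\},\qquad A_n^-(s)=\{f\ge t,\ \hat f_n<t+s/a\}.
$$
The first decreases with $s$ and the second increases. For a given $s$ we take $n$ so large that $t+s/a\ge t/2$. Both sets then have volume at most $2/t$.

The first two lemmas do not require $t$ to be regular. The first one is classical.

**Lemma 3.1.** *We have $a\|\mathbb E\hat f_n-f\|_\infty\to0$ and $a^2\operatorname{Var}\hat f_n(x)\le\kappa\,\mathbb E\hat f_n(x)$ for all $x$. If $f(x_n)\to t$, then $a(\hat f_n(x_n)-f(x_n))\to Z$ in distribution.*

**Proof.** Since $K$ is even, Taylor's formula bounds the bias by $Ch^2=o(1/a)$. Next,
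$$
a^2\operatorname{Var}\hat f_n(x)=\int K(z)^2f(x-hz)\,dz-h^d\big(\mathbb E\hat f_n(x)\big)^2 .
$$
This is at most $\kappa\,\mathbb E\hat f_n(x)$. At $x=x_n$ it tends to $t\|K\|_2^2$, because $f$ is bounded and uniformly continuous. Finally, $a\hat f_n(x_n)$ is a sum of independent terms bounded by $\kappa/a\to0$, so Lindeberg's theorem applies. $\square$

**Lemma 3.2.** *Let $\nu$ be $\lambda$ or $\mu$, and let $A$ be $A_n^+(s)$ or $A_n^-(s)$. Then*
$$
\operatorname{Var}\nu(A)\le Ch^d\,\mathbb E\nu(A).
$$

**Proof.** Let $\|x-y\|>2Rh$, and put $U_i=K((x-X_i)/h)$ and $V_i=K((y-X_i)/h)$. These variables are nonnegative and $U_iV_i=0$. Hence, for all real $\alpha,\beta$,
$$
\mathbb P(U_i\ge\alpha,\ V_i\ge\beta)\le\mathbb P(U_i\ge\alpha)\,\mathbb P(V_i\ge\beta).
$$
Indeed, the left side is zero if $\alpha,\beta>0$, and otherwise one of the two events is sure.

Conditioning on the terms of index other than $i$, we see that replacing $V_i$ by an independent copy cannot decrease $\mathbb P(\sum_jU_j\ge\alpha,\ \sum_jV_j\ge\beta)$. After this is done for $i=1,\dots,n$ in turn, the two sums are independent. Thus, for every $u$, the events $\{\hat f_n(x)\ge u\}$ and $\{\hat f_n(y)\ge u\}$ are nonpositively correlated, and so are their complements.

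It follows that $\operatorname{Cov}(\mathbf 1_A(x),\mathbf 1_A(y))\le0$ whenever $\|x-y\|>2Rh$. Therefore
$$
\operatorname{Var}\nu(A)=\iint\operatorname{Cov}\big(\mathbf 1_A(x),\mathbf 1_A(y)\big)\,\nu(dy)\,\nu(dx)
\le\iint_{\|x-y\|\le2Rh}\mathbb P(x\in A)\,\nu(dy)\,\nu(dx).
$$
A ball of radius $2Rh$ has $\nu$-measure at most $Ch^d$, which gives the result. $\square$

For the rest of Section 3, $t$ is regular. Writing $z^\pm=\max(\pm z,0)$, we define
$$
\ell^\pm(s)=m(t)\,\mathbb E(Z-s)^\pm .
$$
These functions are continuous, and
$$
\ell^+(s)-\ell^-(s)=-s\,m(t),\qquad \ell^+(0)+\ell^-(0)=\sqrt{2t/\pi}\;\|K\|_2\,m(t).\tag{3.2}
$$

**Lemma 3.3.** *For every $s$, we have $a\lambda(A_n^\pm(s))\to\ell^\pm(s)$ and $a\mu(A_n^\pm(s))\to t\,\ell^\pm(s)$ in $L^2$.*

**Proof.** By Lemma 3.2, $\operatorname{Var}(a\nu(A))\le Cah^d\,\mathbb E[a\nu(A)]$. Since $ah^d\to0$, it suffices to prove that the means converge.

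Fix a sign and put $q_n(x)=\mathbb P(x\in A_n^\pm(s))$. Take $n$ so large that $a\|\mathbb E\hat f_n-f\|_\infty\le1$. If $x\in A_n^\pm(s)$, then
$$
a|\hat f_n(x)-\mathbb E\hat f_n(x)|\ge a|f(x)-t|-|s|-1.
$$
Chebyshev's inequality and Lemma 3.1 therefore give
$$
q_n(x)\le\frac{4\kappa\,\mathbb E\hat f_n(x)}{a^2(f(x)-t)^2}\qquad\text{whenever } a|f(x)-t|\ge2(|s|+1).\tag{3.3}
$$

Let $\delta$ be as in Lemma A.1. Since $\mathbb E\hat f_n$ integrates to one, (3.3) shows that the region $\{|f-t|>\delta\}$ contributes $O(1/a)$ to $a\int q_n\,d\lambda$. On the remaining region, apply the coarea formula (A.1) and write the level as $t\mp v/a$. As $q_n$ vanishes on the levels with $v<0$, we get
$$
a\,\mathbb E\lambda(A_n^\pm(s))=\int_0^{a\delta}I_n(v)\,dv+o(1),\qquad I_n(v)=\int_{\{f=t\mp v/a\}}\frac{q_n}{\|\nabla f\|}\,d\mathscr H .
$$

Fix $v>0$. For any points $x_n$ with $f(x_n)=t\mp v/a$, Lemma 3.1 gives $q_n(x_n)\to\mathbb P((Z-s)^\pm>v)$. Since the points are arbitrary, the convergence is uniform on these level surfaces. By continuity of $m$,
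$$
I_n(v)\to m(t)\,\mathbb P\big((Z-s)^\pm>v\big).
$$
Moreover, $I_n(v)\le C\min(1,v^{-2})$ on $(0,a\delta)$. This follows from (3.3), because $q_n\le1$, $\mathbb E\hat f_n\le\|f\|_\infty$, and $m$ is bounded on $[t-\delta,t+\delta]$. Dominated convergence yields the limit $\ell^\pm(s)$.

For $\mu$, the integrand has the additional factor $f$. This factor is bounded, and equals $t\mp v/a\to t$ on the level surface. $\square$

**Lemma 3.4.** *For every $s$, we have $a\mu_n(A_n^\pm(s))\to t\,\ell^\pm(s)$ in $L^2$.*

**Proof.** Fix a sign and $\varepsilon>0$, and write $A=A_n^\pm(s)$. Define $\tilde A_n^\pm(\cdot)$ in the same way as $A_n^\pm(\cdot)$, but with $X_1,X_2$ replaced by independent copies. These sets have the same law as before and are independent of $(X_1,X_2)$. The replacement changes $\hat f_n$ by at most $2\kappa/a^2$ at each point, so for large $n$,
$$
\tilde A_n^\pm(s\pm\varepsilon)\subset A\subset\tilde A_n^\pm(s\mp\varepsilon).
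$$
By exchangeability of the observations,
$$
\begin{aligned}
\mathbb E\mu_n(A)&=\mathbb P(X_1\in A)\ \ge\ \mathbb E\mu\big(A_n^\pm(s\pm\varepsilon)\big),\\
\mathbb E\big[\mu_n(A)^2\big]&\le\frac1n+\mathbb P(X_1\in A,\ X_2\in A)\ \le\ \frac1n+\mathbb E\big[\mu\big(A_n^\pm(s\mp\varepsilon)\big)^2\big].
\end{aligned}
$$
Put $Y_n=a\mu_n(A)$ and $c=t\,\ell^\pm(s)\ge0$. Use Lemma 3.3 and $a^2/n\to0$, and then let $\varepsilon\to0$. This gives $\liminf\mathbb EY_n\ge c$ and $\limsup\mathbb EY_n^2\le c^2$. Hence $\mathbb E(Y_n-c)^2\to0$. $\square$

### 3.2 Proof of Theorem 2.1-(i)

We first take the difference of the one-sided errors. For every $s$,
$$
\mu_n\big(\mathscr L_n(t+s/a)\big)=\mu_n(\mathscr L(t))+\mu_n(A_n^+(s))-\mu_n(A_n^-(s)).
$$
The first term on the right has mean $p$ and variance at most $1/n=o(a^{-2})$. By Lemma 3.4 and (3.2),
$$
a\Big[\mu_n\big(\mathscr L_n(t+s/a)\big)-p\Big]\xrightarrow{\ \mathbb P\ }-s\,t\,m(t).
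$$
Fix $\varepsilon>0$. Since $t\,m(t)>0$, with probability tending to one we have
$$
\mu_n\big(\mathscr L_n(t+\varepsilon/a)\big)<p<\mu_n\big(\mathscr L_n(t-\varepsilon/a)\big).
$$
On this event, $H_n(t+\varepsilon/a)>1-p$, while $H_n(u)<1-p$ for all $u<t-\varepsilon/a$. Thus $a|t_n^{(p)}-t|\le\varepsilon$, which proves the assertion on the threshold.

We now take the sum. On the same event, the monotonicity of $A_n^\pm(\cdot)$ gives
$$
\lambda(A_n^+(\varepsilon))+\lambda(A_n^-(-\varepsilon))\le\lambda\big(\mathscr L_n(t_n^{(p)})\,\Delta\,\mathscr L(t)\big)\le\lambda(A_n^+(-\varepsilon))+\lambda(A_n^-(\varepsilon)).
$$
By Lemma 3.3, the two bounds multiplied by $a$ converge in probability to $\ell^+(\varepsilon)+\ell^-(-\varepsilon)$ and $\ell^+(-\varepsilon)+\ell^-(\varepsilon)$. As $\varepsilon\to0$, both limits tend to $\ell^+(0)+\ell^-(0)$. By (3.2), this is the right side of (2.1). $\square$

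## 4 Proof of Theorem 2.1-(ii): critical levels

We keep the notations of Section 3. By Lemma A.2, we may assume that $H'(t)=+\infty$. The bands $B_n^\pm=\{0<\pm(t-f)<1/a\}$ then satisfy
$$
a\lambda(B_n^\pm)\ge\frac{a\,|H(t\mp1/a)-H(t)|}{\|f\|_\infty}\to\infty .
$$
For $x\in B_n^\pm$, we have
$$
\mathbb P(x\in A_n^\pm(0))\ge\mathbb P\big(\pm a(\hat f_n(x)-f(x))>1\big).
$$
By Lemma 3.1, the right side tends to $\mathbb P(Z>1)>0$ uniformly on the band. Hence $W_n^\pm=a\lambda(A_n^\pm(0))$ satisfies $\mathbb EW_n^\pm\to\infty$. Lemma 3.2 gives $\operatorname{Var}W_n^\pm\le Cah^d\,\mathbb EW_n^\pm$, so $W_n^\pm\to\infty$ in probability by Chebyshev's inequality.

The symmetric difference in (2.1) contains $A_n^+(0)$ if $t_n^{(p)}\le t$, and $A_n^-(0)$ otherwise. The left side of (2.1) is therefore at least $\min(W_n^+,W_n^-)$, which tends to infinity in probability. $\square$

## A Auxiliary results on $f$ and $H$

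**Lemma A.1.** *Let $t$ be a regular level. There is $\delta>0$ such that all levels in $J=[t-\delta,t+\delta]$ are regular. The function $m$ is finite, positive and continuous on $J$, and for every Borel function $q\ge0$,*
$$
\int_{\{f\in J\}}q\,d\lambda=\int_J\int_{\{f=u\}}\frac q{\|\nabla f\|}\,d\mathscr H\,du.\tag{A.1}
$$

**Proof.** The sets $\{f\ge u\}$, $u>0$, are compact. Hence $\mathscr T_0$ is relatively closed in $(0,\sup f)$, which gives $\delta$. For $u\in J$, the set $\{f=u\}$ is a nonempty compact $C^2$ hypersurface, so $0<m(u)<\infty$. For $u<w$ in $J$, the divergence theorem gives
$$
m(w)-m(u)=\int_{\{u<f<w\}}\operatorname{div}\frac{\nabla f}{\|\nabla f\|^2}\,d\lambda .
$$
The integrand is bounded on the compact set $\{f\in J\}$, and the domain decreases to the empty set as either endpoint tends to the other. Thus $m$ is continuous.

The coarea formula (Evans and Gariepy, 1992, Section 3.4) states that, for locally Lipschitz $f$ and Borel $g\ge0$,
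$$
\int g\,\|\nabla f\|\,d\lambda=\int_{\mathbb R}\int_{\{f=u\}}g\,d\mathscr H\,du .
$$
Taking $g=q/\|\nabla f\|$ on $\{f\in J\}$ and $g=0$ elsewhere gives (A.1). $\square$

The last lemma is used only in Section 4.

**Lemma A.2.** *For almost every $p$ with $t^{(p)}\in\mathscr T_0$, we have $H'(t^{(p)})=+\infty$.*

**Proof.** Let $G:(0,1)\to(0,\sup f)$ be the inverse of $H$. It is continuous and strictly increasing, and $t^{(p)}=G(1-p)$. The Stieltjes measure $dG$ gives a Borel set $E$ a mass equal to the Lebesgue measure of $G(E)$. By Assumption 1-(ii), it gives no mass to $G^{-1}(\mathscr T_0)$.

The derivative $G'$ exists almost everywhere and is the density of the absolutely continuous part of $dG$. Hence $G'=0$ almost everywhere on $G^{-1}(\mathscr T_0)$. Inverting difference quotients, $G'(1-p)=0$ implies $H'(t^{(p)})=+\infty$. $\square$

## References

Cadre, B. (2006). Kernel estimation of density level sets. *J. Multivariate Anal.*, 97(4):999–1023.

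Cadre, B., Pelletier, B., and Pudlo, P. (2009). Clustering by estimation of density level sets at a fixed probability. Preprint.

Cadre, B., Pelletier, B., and Pudlo, P. (2013). Estimation of density level sets with a given probability content. *J. Nonparametr. Stat.*, 25(1):261–272.

Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory*, 25(2):202–207.

Doss, C. and Weng, G. (2018). Bandwidth selection for kernel density estimators of multivariate level sets and highest density regions. arXiv:1806.00731.

Einmahl, U. and Mason, D. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.*, 33(3):1380–1403.

Evans, L. and Gariepy, R. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 38(6):907–921.

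Hartigan, J. (1975). *Clustering Algorithms*. Wiley, New York.

Hyndman, R. (1996). Computing and graphing highest density regions. *Amer. Statist.*, 50:120–126.

Lehmann, E. (1966). Some concepts of dependence. *Ann. Math. Statist.*, 37(5):1137–1153.

Lei, J., Robins, J., and Wasserman, L. (2011). Efficient nonparametric conformal prediction regions. arXiv:1111.1418.

Mason, D. and Polonik, W. (2009). Asymptotic normality of plug-in level set estimates. *Ann. Appl. Probab.*, 19(3):1108–1142.

Qiao, W. (2018). Asymptotics and optimal bandwidth selection for nonparametric estimation of density level sets. arXiv:1707.09697.

Rogers, W. and Wagner, T. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, 6(3):506–514.

Samworth, R. and Wand, M. (2010). Asymptotics and optimal bandwidth selection for highest density region estimation. *Ann. Statist.*, 38(3):1767–1792.
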